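# ON THE COST OF QUADRATIC CONVERGENCE FOR DEGENERATE ANALYTIC MONOTONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study solvable complementarity problems in $n$ variables defined by a monotone real analytic map. Strict complementarity, uniqueness and error bounds are not assumed. We construct an algorithm, working in exact real arithmetic with exponentials and logarithms, that identifies the zero variables and converges R-quadratically to a maximally complementary solution. After a finite start-up phase, whose length depends on the problem, each iteration uses $O(n^4)$ function values, however singular the solution is. Accuracy $\varepsilon$ therefore costs a problem-dependent constant plus $O(n^4\log\log(1/\varepsilon))$ values. Without monotonicity, no deterministic algorithm using values and Jacobians has a bound of this kind, even for analytic problems in two variables with a unique solution.

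**Key Words:** Monotone complementarity problem, identification of zero variables, singular solution, indicator function, quadratic convergence, oracle complexity.

## 1 Introduction

This paper concerns the nonlinear complementarity problem (NCP)

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0,$$

with solution set $\mathcal S$. Except in Section 6, our only assumptions are:

(A1) $F$ is real analytic on an open set containing $\mathbb R^n_+$;

(A2) $(x-y)^T(F(x)-F(y))\ge0$ for all $x,y\in\mathbb R^n_+$;

(A3) $\mathcal S\neq\emptyset$.

They cover solvable monotone linear complementarity problems (LCPs) and solvable Karush–Kuhn–Tucker (KKT) systems of convex programs with analytic data. The zero variables are described by the sets

$$
\begin{aligned}
\mathcal B&:=\{i\mid x_i>0\text{ for some }x\in\mathcal S\},\\
\mathcal N&:=\{i\mid F_i(x)>0\text{ for some }x\in\mathcal S\},\\
\mathcal J&:=\{i\mid x_i=F_i(x)=0\text{ for all }x\in\mathcal S\}.
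\end{aligned}
$$

We first collect some elementary facts about them.

**Proposition 1.1** *(i) The sets $\mathcal B,\mathcal N,\mathcal J$ partition $\{1,\dots,n\}$.*

*(ii) If $x,y\ge0$ vanish outside $\mathcal B$ and $F_{\mathcal B}(x)=F_{\mathcal B}(y)=0$, then $F(\lambda x+(1-\lambda)y)\ge\lambda F(x)+(1-\lambda)F(y)$ for $\lambda\in[0,1]$.*

*(iii) $\mathcal S$ is convex. A solution $x$ lies in $\operatorname{ri}\mathcal S$ if and only if it is maximally complementary, that is, $x_{\mathcal B}>0$ and $F_{\mathcal N}(x)>0$.*

**Proof.** (i) For $x,y\in\mathcal S$, monotonicity gives $x^TF(y)+y^TF(x)\le0$. Hence $\mathcal B\cap\mathcal N=\emptyset$, and the rest is immediate.

(ii) Let $z=\lambda x+(1-\lambda)y$, $\varepsilon>0$ and $z+\varepsilon d\ge0$. Add the inequalities (A2) for the pairs $(z+\varepsilon d,x)$ and $(z+\varepsilon d,y)$, with multipliers $\lambda$ and $1-\lambda$. Since $F(x)^T(z-x)=F(y)^T(z-y)=0$, we obtain
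$$d^T\big(F(z+\varepsilon d)-\lambda F(x)-(1-\lambda)F(y)\big)\ge0 .$$
Take for $d$ the $i$th unit vector and let $\varepsilon\downarrow0$. If $z_i>0$, then $-d$ is admissible too, and equality holds in component $i$.

(iii) The preceding argument shows that $\mathcal S$ is convex and that each $F_i$ is concave on $\mathcal S$. A nonnegative concave function that is positive somewhere on $\mathcal S$ is positive on $\operatorname{ri}\mathcal S$. Conversely, let $x$ be maximally complementary and $y\in\mathcal S$. The function $F_{\mathcal B\cup\mathcal J}(x+s(y-x))$ vanishes for $s\in[0,1]$, and so by analyticity for small $s<0$. The segment thus extends beyond $x$ within $\mathcal S$, which proves $x\in\operatorname{ri}\mathcal S$. $\square$

Facchinei, Fischer and Kanzow [6] showed how to identify these sets for column sufficient LCPs. They left open both the treatment of wider classes and the use of identification to speed up the solution process. For an LCP, the partition reduces the problem locally to linear equations. For an NCP it leaves the equations $F_{\mathcal B\cup\mathcal J}(x)=0$, which may be singular to arbitrarily high order. We ask whether this degeneracy must slow down convergence when the work per iteration is fixed.

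Superlinear convergence without strict complementarity is known for monotone LCPs [13]; see [14] for recent work on superlinear methods in semidefinite optimization. For nonlinear problems, the standard results need regularity conditions [19], Lipschitzian error bounds [2, 4], or Hölder error bounds with a sufficiently large exponent [10]. Deflation restores quadratic convergence at singular roots [8, 9, 11], but the cost of a step then grows with the multiplicity or depth of the root. In one variable there is no such price: Schröder's method [15], which is Newton's method applied to $f/f'$, converges quadratically at a zero of any finite multiplicity. We know of no earlier counterpart for convex analytic minimization in several variables.

Our main result, Theorem 5.3, provides one under (A1)–(A3). A single algorithm identifies $\mathcal B,\mathcal N,\mathcal J$ and approximates a point of $\operatorname{ri}\mathcal S$ within $\varepsilon$ using

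$$K(F)+O\big(n^4\log\log(1/\varepsilon)\big)\tag{1}$$

values of $F$, with an absolute constant in the $O$-term. Degeneracy affects only the additive start-up cost $K(F)$, which we do not bound. Theorem 6.1 shows that without (A2) the coefficient of $\log\log(1/\varepsilon)$ cannot be bounded in terms of $n$ for deterministic methods using values and Jacobians.

The proof identifies more than the partition. Monotonicity forces the singularity to have a weighted homogeneous principal part in suitable *affine* coordinates. These coordinates solve a nonsingular system of $O(n^2)$ equations, each of which can be evaluated accurately enough from at most 42 values of $F$.

Several ingredients have precedents. The affine normal form extends that of Schulz [16] for a single convex function, and its proof uses a reduction in the style of [1]. The use of contour integrals to obtain sums of zeros goes back at least to [3]. Logarithmic thresholds appear in [5], and thresholding all the tests of an exact algorithm is related to the stabilization technique in [17].

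Section 2 establishes the normal form, Section 3 constructs the nonsingular system, and Section 4 solves it. Section 5 treats identification and proves (1). Section 6 contains the lower bound, and Section 7 some closing remarks.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\rho(x):=\|\min\{x,F(x)\}\|$. The space $\mathbb R^{\mathcal B}$ consists of the vectors in $\mathbb R^n$ that vanish outside $\mathcal B$. An *operation* is an exact real arithmetic operation, comparison, exponential or logarithm.

## 2 Weights and Frames

Suppose that variables $v_i$ carry weights $w_i\ge0$, so that a monomial $v^\beta$ has weight $\sum\beta_iw_i$. An analytic function has *order at least $\delta$* if all monomials in its Taylor series at $0$ have weight at least $\delta$. We need two preliminary results.

**Lemma 2.1** *An analytic function $\varphi$ has order at least $\delta$ if and only if, for some $c>0$, we have $\varphi=O(t^\delta)$ on the boxes $|v_i|\le ct^{w_i}$ as $t\downarrow0$.*

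**Proof.** Let $\varphi\not\equiv0$, and let $\delta'$ be the least weight that occurs. On a small fixed box, $t^{-\delta'}\varphi((t^{w_i}v_i)_i)$ converges uniformly to the sum of the terms of weight $\delta'$. This sum is not identically zero. $\square$

**Lemma 2.2** *Let $\Phi$ be monotone near $0$, with $\Phi(0)=0$. Put*
$$q(v):=v^T\Phi(v),\quad \bar q(v):=\max\{q(v),q(-v)\},\quad b(v,y):=y^T\Phi(v)+v^T\Phi(y).$$
*For all small vectors, $|b(v,y)|\le3(\bar q(v)+\bar q(y))$ and*
$$0\le q\Big(\frac1{2p}\sum_{i=1}^py^i\Big)\le3\max_i\bar q(y^i).\tag{2}$$

**Proof.** Monotonicity gives $q\ge0$ and $b(v,y)\le q(v)+q(y)$. The four numbers $b(\pm v,\pm y)$ sum to zero, so the first assertion follows.

Let $v=\frac1{2p}\sum y^i$. Averaging the inequalities $(y^i-v)^T\Phi(v)\le(y^i-v)^T\Phi(y^i)$ yields
$$q(v)\le\frac1p\sum_iq(y^i)-\frac1{4p^2}\sum_{i,k}b(y^i,y^k).$$
Together with the first assertion, this gives (2). $\square$

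**Definition 2.3** *A* frame *is an affine map $g(u)=g_0+\sum_{k=1}^du_kg_k$ into $\mathbb R^{\mathcal B}$, and $g_0$ is its* center. *Given $\mathcal K\subseteq\{1,\dots,d\}$ and $\mathcal I\subseteq\mathcal J$, let $\mathcal L$ be their disjoint union, and put*
$$H_l(g,u):=g_l^TF(g(u))\quad(l\in\mathcal K),\qquad H_l(g,u):=F_l(g(u))\quad(l\in\mathcal I).$$

Let $T$ be the linear space parallel to the affine hull of $\mathcal S$. We write $g+v$ for the frame $g$ translated by $v$. When $u_k$ has weight $w_k$, we denote by $E_w\subseteq\mathbb R^d$ the coordinate subspace of the variables of weight $w$.

**Theorem 2.4** *Let $x^*\in\operatorname{ri}\mathcal S$. There are a frame $g^*$ with center $x^*$, sets $\mathcal K,\mathcal I$, and positive integers $w_1,\dots,w_d$ and $\delta_l$ $(l\in\mathcal L)$ with the following properties.*

*(a) There are coordinate unit vectors $c_1,\dots,c_d$ forming a basis of a complement of $T$ in $\mathbb R^{\mathcal B}$, such that $g_k^*\in c_k+\operatorname{span}\{c_i\mid w_i>w_k\}$.*

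*(b) If $k\in\mathcal K$ and $w_i\ge w_k$, then $i\in\mathcal K$ and $\delta_i+w_i=\delta_k+w_k$.*

*(c) The function $H_l(g^*+v,u)$ has order at least $\delta_l$, where $u_k$ has weight $w_k$ and $v\in T$ has weight zero. We denote by $P_l(u)$ its part of weight $\delta_l$ at $v=0$.*

*(d) If $0\ne z\in E_w$, then $P_l(z)\neq0$ for some $l\in\mathcal I$ or for some $l\in\mathcal K$ with $w_l=w$.*

*(e) The only common real zero of the polynomials $P_l$ is $u=0$.*

**Proof.** For small $v\in\mathbb R^{\mathcal B}$ put $\Phi(v):=F_{\mathcal B}(x^*+v)$ and $f_j(v):=-F_j(x^*+v)$, $j\in\mathcal J$. All statements about these functions refer to a neighborhood of $0$.

*The basic construction.* We proceed in stages. Each stage has subspaces $K\subseteq A\subseteq\mathbb R^{\mathcal B}$, a number $m_0\in\{1,2\}$, and an analytic function $q$ on $A$ that satisfies (2). Moreover, $q(sv)=O(|s|^{m_0})$ for $v\in A$, and $q(sv)=O(|s|^{m_0+1})$ for $v\in K$. Define
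$$A_{m_0}:=A,\qquad A_m:=\{v\in K\mid q(sv)=O(|s|^m)\}\quad(m>m_0),\qquad A_\infty:=\bigcap_mA_m .$$
By (2), these sets form a decreasing chain of subspaces. The *type* of a nonzero vector is the largest $m\le\infty$ such that it belongs to $A_m$.

Take any basis of $A$ adapted to the chain. Give the coordinate along a basis vector of type $m$ the *provisional weight* $1/m$, where $1/\infty=0$. By (2), $q=O(t)$ on the boxes of Lemma 2.1, so $q$ has order at least one. The next stage uses $A_\infty$ in place of $A$.

*The first stage.* Take $A=\mathbb R^{\mathcal B}$, $K=\ker\Phi'(0)$, $m_0=2$ and $q(v)=v^T\Phi(v)$. Let $a$ be a basis vector of type $m$. We claim that
$$a^T\Phi\ \text{ has order at least }\ 1-1/m.\tag{3}$$

By Lemmas 2.1 and 2.2, $b(v,y)$ has order at least one. Let $y_a$ be the coordinate of $y$ along $a$. For $|\beta|\ge2$, the coefficient of $y_av^\beta$ in $b$ equals that of $v^\beta$ in $a^T\Phi$. This proves (3) for the nonlinear terms.

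The matrix $\Phi'(0)$ is positive semidefinite, so its transpose also has kernel $K$. Linear terms therefore occur in $a^T\Phi$ only if $m=2$, and they involve only coordinates of weight $1/2$. This proves (3). In particular, $\Phi$ vanishes on $A_\infty$.

*The later stages.* Now $\Phi$ vanishes on $A$, so each $f_j$ is convex on $A$ by Proposition 1.1(ii). If every $f_j$ vanishes on $A$, we stop.

Otherwise consider the $f_j$ that do not vanish on $A$. They have no common direction of strict descent in $A$ at $0$, since such a direction would give a solution with $F_j>0$ for some $j\in\mathcal J$. By Gordan's theorem, there are a nonempty set $I$ of these indices and numbers $\lambda_j>0$ such that
$$q:=\sum_{j\in I}\lambda_jf_j|_A$$
has zero derivative at $0$. This function is convex and nonnegative, so it satisfies (2).

Let $\ell_j$ be the linear part of $f_j|_A$. Take $K=\bigcap_{j\in I}\ker\ell_j$ and $m_0=1$. For $j\in I$, convexity gives $0\le f_j-\ell_j\le q/\lambda_j$ on $A$, and $\ell_j$ involves only coordinates of weight one. Hence
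$$f_j|_A\ \text{ has order at least one}\qquad(j\in I).\tag{4}$$
These functions vanish on $A_\infty$. Thus $A_\infty\ne A$, the process terminates, and the sets $I$ of different stages are disjoint.

The final subspace is $T$. Indeed, $\Phi$ and all the $f_j$ vanish on it, so it lies in $T$. Conversely, these functions vanish on $T$ because $x^*\in\operatorname{ri}\mathcal S$. Hence $T\subseteq A_\infty$ at every stage.

*Properties (a)–(c).* Together, the chains form a flag from $\mathbb R^{\mathcal B}$ down to $T$. Intersect it with a coordinate subspace complementary to $T$. Gaussian elimination, beginning with the smallest subspace, gives an adapted basis $g_1^*,\dots,g_d^*$ in block echelon form. Each $g_k^*$ lies in $A\setminus A_\infty$ for exactly one stage $p$, where it has a finite type $m_k$.

Put $w_k:=\Lambda_p/m_k$. Here the $\Lambda_p$ are chosen backwards from the last stage, as the least positive integers that make the weights of stage $p$ integers larger than $\Lambda_{p+1}$. After the last stage we use the value $0$. Deeper members of the flag receive smaller weights, which gives (a).

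Let $\mathcal K$ index the basis vectors of the first stage, and put $\delta_k:=\Lambda_1-w_k$ for $k\in\mathcal K$. Let $\mathcal I$ be the union of the sets $I$, and put $\delta_j:=\Lambda_p$ for the indices $j$ of stage $p$. Then (b) holds.

For $p\ge2$, a monomial containing a variable of an earlier stage has weight greater than $\Lambda_p$. So (c) follows from (3) and (4). Since the variables of later stages now have positive weights, each $P_l$ involves only the variables of its own stage.

*Property (d).* Let $0\ne z\in E_w$ and $a=\sum z_kg_k^*$. Then $a$ has the same type $m$ as the basis vectors in this sum.

If $m>m_0$, the coefficient of $s^m$ in $q(sa)$ is nonzero. It equals $\sum z_kP_k(z)$ in the first stage and $-\sum\lambda_jP_j(z)$ in a later one.

If $m=m_0$, then $a\notin K$. In a later stage, $P_j(z)=-\ell_j(a)\ne0$ for some $j\in I$. In the first stage, $\Phi'(0)a$ is nonzero and orthogonal to $K$. Therefore $P_k(z)=(g_k^*)^T\Phi'(0)a\ne0$ for some $k$ with $w_k=w$.

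*Property (e).* Fix a stage, and let $Z$ be the common zero set of its polynomials in its own variables. Put $D_t:=\operatorname{diag}(t^{w_k})$.

In the first stage, $P_{\mathcal K}$ is the limit of the monotone maps $t^{-\Lambda_1}D_tH_{\mathcal K}(g^*,D_tu)$. The zero set of a continuous monotone map is convex. In a later stage, the $P_j$ are concave and $\sum\lambda_jP_j\le0$, again by passage to the limit. Thus $Z=\{u\mid P_j(u)\ge0,\ j\in I\}$ is convex as well.

A convex algebraic set containing $0$ is a subspace. Since $Z$ is invariant under all $D_t$, it is the sum of its intersections with the spaces $E_w$. These are trivial by (d). $\square$

## 3 Indicator Functions

We now regard the frame itself as the unknown. Put $w_0:=0$ and
$$\mathcal A:=\{(i,k)\mid 1\le i\le d,\ 0\le k\le d,\ w_i>w_k\},\qquad \omega_{(i,k)}:=w_i-w_k .$$
Then $|\mathcal A|\le n(n+1)/2$. For $e\in\mathbb R^{\mathcal A}$, with all other entries taken as zero, define
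$$h_e(u)_i:=u_i+e_{i0}+\sum_{k\ge1}e_{ik}u_k .$$
These maps form a group $\mathcal U$ under composition:
$$h_eh_{e'}=h_{e+e'+ee'},\qquad (ee')_{ik}:=\sum_{j\ge1}e_{ij}e'_{jk}.$$

Give $e_a$ the weight $\omega_a$, and call $|h_e|:=\max_a|e_a|^{1/\omega_a}$ the *level* of $h_e$. The group operations are weighted homogeneous polynomials, so
$$|hh'|=O(|h|+|h'|),\qquad|h^{-1}|=O(|h|).\tag{5}$$

We consider frames $g=\bar gh$, where $\bar g:=g^*+v$ and $v\in T$ is small. The center of $\bar g$ is a solution. We suppress $v$ from the notation: the functions below are analytic in $v$, and the estimates are uniform for small $v$.

By Definition 2.3,
$$H_l(\bar gh_e,u)=H_l(\bar g,h_e(u))+\sum_ie_{il}H_i(\bar g,h_e(u)),$$
where the sum is present only for $l\in\mathcal K$. Theorem 2.4(b),(c) shows that this function has order at least $\delta_l$ jointly in $(e,u)$. At $v=0$, its terms of weight $\delta_l$ that are linear in $e$ add up to
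$$Q_l(e,u):=\nabla P_l(u)^T(e_{\cdot0}+Nu)+\sum_ie_{il}P_i(u),\qquad N:=(e_{ik})_{i,k\ge1},\tag{6}$$
with the same convention for the sum.

A *probe* is a triple $\pi=(l,w,u)$, where $l\in\mathcal L$, $w\in\{w_1,\dots,w_d\}$ and $u\in\mathbb Z^d$, such that $P_l(u)\ne0$ and $u_k=0$ unless $w$ divides $w_k$. It defines a polynomial curve and an analytic function,
$$\gamma(s):=(s^{w_k/w}u_k)_k,\qquad\varphi(h,s):=H_l(\bar gh,\gamma(s)).$$
Since $P_l(\gamma(s))=s^{\delta_l/w}P_l(u)$, the number $m:=\delta_l/w$ is an integer. We have $\varphi(\mathrm{id},s)=p_\pi s^m+O(s^{m+1})$, where $p_\pi$ is close to $P_l(u)$.

**Lemma 3.1** *There is $c>0$ such that, for complex $e$ and $s\neq0$,*
$$\Big|\frac{\varphi(h_e,s)}{p_\pi s^m}-1\Big|\le\frac12\qquad\text{whenever}\quad\frac{|h_e|^w}{c}\le|s|\le c .$$

**Proof.** If $s$ is given weight $w$, then $\varphi$ has order at least $\delta_l$. Write $|s|=r^w$, and suppose that $|h_e|\le r$ with $r$ small. Apart from $p_\pi s^m$, each Taylor term either is a higher power of $s$ or contains a factor $e_a$. For such a factor, $|e_a|\le(|h_e|/r)\,r^{\omega_a}$. Absolute convergence gives
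$$|\varphi-p_\pi s^m|\le Cr^{\delta_l}\big(r+|h_e|/r\big).$$
Since $|s^m|=r^{\delta_l}$, the assertion follows for small $c$. $\square$

For small $|h|$, the principal logarithm of this quotient is bounded by one on the annulus. It has a Laurent expansion
$$\log\frac{\varphi(h,s)}{p_\pi s^m}=\sum_{b\in\mathbb Z}\psi_b(h)s^b,\qquad|\psi_b|\le c^{-b},\quad|\psi_{-b}|\le\Big(\frac{|h|^w}{c}\Big)^b\quad(b\ge1).\tag{7}$$
The coefficients are analytic in $h$, being integrals over $|s|=c$. The number $-\psi_{-1}(h)$ is the sum of the $m$ zeros of $\varphi(h,\cdot)$ near $0$. Unlike the individual zeros, it depends smoothly on the frame.

**Definition 3.2** *Let $\pi=(l,w,u)$ be a probe, and let $h^{k,\eta}$ be the translation of the $k$th coordinate by $\eta$. The* indicator functions *of $\pi$ are*
$$G_{\pi,0}(h):=\psi_{-1}(h),\qquad G_{\pi,k}(h):=\frac{d}{d\eta}\psi_{-1}(hh^{k,\eta})\Big|_{\eta=0}\quad(k\ge1,\ w_k<w).$$
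*The weight of $G_{\pi,k}$ is $w-w_k$.*

By (7) and Lemma 2.1, $\psi_{-1}$ has order at least $w$. The same holds for $\psi_{-1}(hh^{k,\eta})$ if $\eta$ has weight $w_k$. Hence the order of every indicator function is at least its weight. In particular, all of them vanish at $h=\mathrm{id}$.

The next result shows that they determine the frame to first order.

**Proposition 3.3** *One can select indicator functions $G_a$ $(a\in\mathcal A)$, with $G_a$ of weight $\omega_a$, such that for every $\omega$ the matrix*
$$\big(\partial G_a/\partial e_b\,(\mathrm{id})\big)_{\omega_a=\omega_b=\omega}$$
*is nonsingular.*

**Proof.** By continuity we may take $v=0$. Suppose that all nonzero coordinates of $e$ have weight $\omega$, and that $G_{\pi,k}$ has weight $\omega$. We claim that
$$G_{\pi,k}'(\mathrm{id})\,e=\frac{\partial_kQ_l(e,u)}{P_l(u)},\tag{8}$$
where $\partial_k=\partial/\partial u_k$ for $k\ge1$, and $\partial_0$ is the identity.

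For $k=0$, the derivative of $\varphi$ in the direction $e$ is $Q_l(e,u)s^{m-1}+O(s^m)$. Dividing by $\varphi$ and taking the coefficient of $s^{-1}$ gives (8).

For $k\ge1$, both $\omega$ and $w_k$ are less than $w$. The first derivatives of $\varphi$ with respect to $e$ and $\eta$ therefore vanish in $s$ to an order greater than $m-1$, hence at least $m$. Their product contributes no pole to the mixed derivative of $\log\varphi$. The mixed derivative of $\varphi$ is $\partial_kQ_l(e,u)s^{m-1}+O(s^m)$, and (8) follows.

It suffices to show that $e=0$ if all the expressions (8) vanish. We use the fact that a polynomial is zero if it vanishes at all integer points outside the zero set of a nonzero polynomial.

Suppose first that $e_{\cdot0}\ne0$. Then $\omega$ is one of the weights $w_i$. The vector field $e_{\cdot0}+Nu$ is tangent to
$$U:=E_\omega\oplus E_{2\omega}\oplus E_{3\omega}\oplus\cdots .$$
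For each $l$, either $P_l$ vanishes on $U$, or (8) with $k=0$ shows that $Q_l(e,\cdot)$ vanishes on $U$. Let $u(\cdot)$ be the integral curve starting at $0$. By (6), the functions $P_l(u(\cdot))$ satisfy a homogeneous linear system of differential equations with zero initial values. They therefore vanish identically. Theorem 2.4(e) gives $u(\cdot)\equiv0$, contradicting $e_{\cdot0}\ne0$.

Thus $e_{\cdot0}=0$. Suppose that $N\ne0$, and choose a nonzero column $z$ of $N$, with index $k$, for which $w_k$ is maximal. Then $z\in E_w$ with $w=w_k+\omega$, and $N$ vanishes on $E_w$. Take $l$ for this $z$ as in Theorem 2.4(d). The last sum in (6) is then absent or zero, so
$$\partial_kQ_l(e,u)=\nabla P_l(u)^Tz\qquad(u\in E_w).$$
By (8), this polynomial vanishes on $E_w$. But $P_l$ is homogeneous of positive degree on $E_w$, so Euler's identity at $u=z$ gives $P_l(z)=0$. This contradicts the choice of $l$. $\square$

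We fix such a selection. It remains to evaluate the $G_a$ at a cost independent of the multiplicity $m$. Let $\beta_1,\dots,\beta_{21}$ solve the Vandermonde system
$$\sum_{j=1}^{21}\beta_jj^{\,b}=\begin{cases}1,&b=-1,\\0,&-10\le b\le10,\ b\ne-1.\end{cases}$$
For a frame $g$ and $t>0$, put $s_j:=jt^{w/2}$ and
$$\hat G_{\pi,0}(g):=t^{w/2}\sum_{j=1}^{21}\beta_j\log\frac{|H_l(g,\gamma(s_j))|}{s_j^m},$$
$$\hat G_{\pi,k}(g):=\frac{\hat G_{\pi,0}(gh^{k,\eta})-\hat G_{\pi,0}(g)}{\eta},\qquad\eta:=t^{3w}.$$
These formulas use at most 42 values of $F$ and do not involve $\bar g$.

**Proposition 3.4** *If $t\downarrow0$ and $|h|=O(t)$, then $\hat G_a(\bar gh)$ is defined, evaluates $F$ only in $\mathbb R^n_+$, and satisfies*
$$\hat G_a(\bar gh)=G_a(h)+O(t^{3\omega_a}).$$

**Proof.** The evaluation points lie in $\mathbb R^{\mathcal B}$ and are close to $x^*$. The nodes $s_j$ lie in the annulus of Lemma 3.1. By (7), the Laurent terms with $|b|\ge11$ sum to $O(t^{11w/2})$ at each node. The coefficients $\beta_j$ annihilate the constant $\log|p_\pi|$ and all remaining terms except $b=-1$. Thus
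$$\hat G_{\pi,0}(\bar gh)=\psi_{-1}(h)+O(t^{6w}).$$
By (5), this also applies to $hh^{k,\eta}$. The difference quotient therefore has error $O(\eta+t^{6w}/\eta)=O(t^{3w})$. Finally, $w\ge\omega_a$. $\square$

## 4 Rates of Convergence

The equations $G_a=0$ are available only with very different accuracies. We therefore apply Newton's method to groups of unknowns of comparable weight, beginning with the smallest weights. Let $\mathbf e^b$ be the unit vector of $\mathbb R^{\mathcal A}$ with index $b$.

**Sweep.** The input is a frame $g$ and a number $t\in(0,1)$. If $\mathcal A=\emptyset$, return $g$. Otherwise start with $\omega:=\min_a\omega_a$.

1. Put $\mathcal W:=\{a\mid\omega\le\omega_a<2\omega\}$ and $\theta:=t^{2\omega}$. Compute
$$\hat M_{ab}:=\big(\hat G_a(gh_{\theta\mathbf e^b})-\hat G_a(g)\big)/\theta\qquad(a,b\in\mathcal W).$$
2. Put $\Delta_{\mathcal W}:=-\hat M^{-1}\hat G_{\mathcal W}(g)$, set the other entries of $\Delta$ to zero, and replace $g$ by $gh_\Delta$.
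3. If no $\omega_a$ exceeds $3\omega/2$, return $g$. Otherwise replace $\omega$ by the least such weight and go to Step 1.

**Theorem 4.1** *A sweep uses $O(n^4)$ values of $F$ and $O(n^6)$ operations, with absolute constants. There is $t_0>0$ such that, if $\|v\|\le t_0$, $g=\bar gh$ and $|h|\le t\le t_0$, the sweep is well defined and returns a frame $\bar gh^+$ with*
$$|h^+|\le t^{5/4}.$$

**Proof.** Successive values of $\omega$ grow by a factor greater than $3/2$, so each index lies in at most two sets $\mathcal W$. Hence at most $84|\mathcal A|(|\mathcal A|+1)$ values are used. Each requires $O(n^2)$ operations, and the linear systems require $O(|\mathcal A|^3)$ in total.

Put $\bar t:=t^{4/3}$. We show that, whenever Step 1 begins, the current frame has the form
$$g=\bar g\,h'h_e,\qquad|h'|=O(\bar t\,),\qquad|h_e|=O(t),\qquad e_a=0\ \text{ if }\omega_a<\omega.\tag{9}$$
Initially this holds with $h'=\mathrm{id}$.

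Assume (9), and let $M$ be the Jacobian of $y\mapsto G_{\mathcal W}(h'h_y)$ with respect to $y_{\mathcal W}$ at $y=0$. We have $\|e\|=O(t^\omega)$, and the entries of $e$ outside $\mathcal W$ are $O(t^{2\omega})$. Also $|h_{\theta\mathbf e^b}|\le t$ for $b\in\mathcal W$, so Proposition 3.4 applies to all frames used in Step 1. With Taylor's formula it gives
$$\hat G_{\mathcal W}(g)=G_{\mathcal W}(h')+Me_{\mathcal W}+O(t^{2\omega}),\qquad\hat M=M+O(t^\omega).\tag{10}$$

The function $G_a(h'h_y)$ has order at least $\omega_a$ jointly in $h'$ and $y$. Consequently
$$G_a(h')=O(\bar t^{\,\omega_a}),\qquad M_{ab}=O(\bar t^{\,\omega_a-\omega_b})\quad\text{if }\omega_a>\omega_b .$$
All entries of $M$ are bounded, and its diagonal blocks converge to the nonsingular matrices of Proposition 3.3.

Let $D:=\operatorname{diag}(\bar t^{\,\omega_a})_{a\in\mathcal W}$. Both $M$ and $D^{-1}MD$ are bounded and have these diagonal blocks. In the first matrix the entries with $\omega_a>\omega_b$ tend to zero, and in the second those with $\omega_a<\omega_b$ do. Hence both have bounded inverses for small $t$. It follows that
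$$\big(M^{-1}G_{\mathcal W}(h')\big)_a=O(\bar t^{\,\omega_a}).$$
Since $\hat G_{\mathcal W}(g)=O(t^\omega)$, we conclude from (10) that $\hat M$ is invertible and
$$e_a+\Delta_a=O(\bar t^{\,\omega_a}+t^{2\omega})\qquad(a\in\mathcal W).\tag{11}$$
In particular, $|h_\Delta|=O(t)$.

Let $h''$ have the coordinates $e_a+\Delta_a$ for $\omega\le\omega_a\le3\omega/2$, and zero coordinates otherwise. For these indices $t^{2\omega}\le\bar t^{\,\omega_a}$, so (11) gives $|h''|=O(\bar t\,)$. Write
$$h'h_eh_\Delta=(h'h'')\,\big((h'')^{-1}h_eh_\Delta\big).$$
By (5), the two factors have levels $O(\bar t\,)$ and $O(t)$. Among elements with no coordinates of weight below $\omega$, the coordinates of weight below $2\omega$ add under composition. The second factor therefore has no coordinates of weight at most $3\omega/2$. This proves (9) for the next pass.

After the last pass, the second factor is the identity. Thus $|h^+|=O(t^{4/3})$, which is at most $t^{5/4}$ for small $t$. $\square$

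The weights are positive integers. Hence, if $|h|\le t\le1$, the center of $\bar gh$ is within $O(t)$ of the solution $x^*+v$.

## 5 Identification Results

To start the sweeps we need the partition, the weights, the probes and an approximate frame. We obtain them near one point of the set
$$\mathcal Z_\mu:=\{x>0\mid |x_i(F_i(x)+\mu)-\mu|<\mu^2\ \text{ for all }i\},\qquad0<\mu<1.$$
The following facts about this neighborhood of a central path are of a familiar kind. The argument for maximal complementarity is that of [7].

**Proposition 5.1** *Each $\mathcal Z_\mu$ is open and nonempty. There are $x^*\in\operatorname{ri}\mathcal S$ and $\alpha\in(0,1]$ such that $\|x-x^*\|=O(\mu^\alpha)$ for $x\in\mathcal Z_\mu$ as $\mu\downarrow0$.*

**Proof.** The map $\Psi(x):=F(x)+\mu\mathbf 1-\mu(1/x_i)_i$ is strictly monotone for $x>0$. Choose $\hat x>0$ near a solution, so that $F(\hat x)+\mu\mathbf 1>0$. Then
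$$(x-\hat x)^T\Psi(x)\ge(x-\hat x)^T(F(\hat x)+\mu\mathbf 1)-n\mu+\mu\sum_i\hat x_i/x_i .$$
This is positive on the boundary of $[1/R,R]^n$ for large $R$. A solution of the variational inequality for $\Psi$ on that box is therefore interior. Thus $\Psi$ has a unique zero $x(\mu)$, and $x(\mu)\in\mathcal Z_\mu$.

Put $y(\mu):=F(x(\mu))+\mu\mathbf 1$ and fix $\bar x\in\operatorname{ri}\mathcal S$. Monotonicity gives
$$x(\mu)^TF(\bar x)+\bar x^Ty(\mu)+\mu\mathbf 1^Tx(\mu)\le\mu(n+\mathbf 1^T\bar x).$$
So $x(\mu)$ is bounded. Since $x_i(\mu)y_i(\mu)=\mu$, the components of $x_{\mathcal B}(\mu)$ and $y_{\mathcal N}(\mu)$ are bounded away from zero. Any accumulation point $x^*$ as $\mu\downarrow0$ thus lies in $\operatorname{ri}\mathcal S$.

The curve selection lemma [12] states that a point in the closure of a semianalytic set is the initial point of an analytic arc that otherwise lies in the set. Apply it to the graph of $x(\cdot)$ at $(0,x^*)$. Since $x(\mu)$ is unique, we get $x(\mu)-x^*=O(\mu^\alpha)$ for some $\alpha\in(0,1]$.

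Finally, let $x\in\mathcal Z_\mu$. Put $r_i:=x_i/x_i(\mu)$ and $\kappa_i:=(x_i(F_i(x)+\mu)/\mu)^{1/2}$. Inequality (A2) for $x$ and $x(\mu)$ can be rewritten as
$$\sum_i(r_i-\kappa_i)^2/r_i\le\sum_i(\kappa_i-1)^2 .$$
The right side is at most $n\mu^2$. Hence $r_i=1+O(\mu)$. $\square$

We now carry out the constructions of Theorem 2.4 and Proposition 3.3 as a computation whose input is $x^*$ and the Taylor coefficients of $F$ at $x^*$. All choices are made by fixed rules.

The partition is read from the signs of $x^*$ and $F(x^*)$. Kernels and echelon forms are found by elimination, and the multipliers $\lambda_j$ by inspecting minimal linearly dependent sets of the $\ell_j$. For $m>m_0$, let $q_m$ be the Taylor form of degree $m$ of $q|_{A_m}$. Then
$$A_{m+1}=\{v\in A_m\mid\partial_vq_m\equiv0\},$$
which is again a kernel. Indeed, $q$ has provisional order at least one, so $q_m$ contains no coordinate of type greater than $m$. Conversely, $\partial_vq_m\equiv0$ implies $q_m(v)=0$. The indicator functions are selected by rank tests on (8), taking the vectors $u$ in order of increasing maximum norm.

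To make the computation finite, fix a *cap* $\bar m$. Use only Taylor coefficients of degree at most $\bar m$, replace $A_\infty$ by $A_{\bar m+1}$, and consider only $\|u\|_\infty\le\bar m$. Report failure if the construction cannot be completed within these limits and $n+1$ stages. The uncapped construction involves only finitely many finite vanishing orders and finitely many probes. Every sufficiently large cap therefore reproduces it.

The *set-up at $(x,\mu)$ with cap $\bar m$* is this finite computation with three changes:

- The point $x^*$ is replaced by $x$, and the Taylor coefficients by forward-difference approximations at $x$ with step $\mu$.
- In each test of a number computed from these data, values of modulus at most $\tau(\mu):=1/|\log\mu|$ count as zero.
- The returned frame has the selected echelon form exactly. Its center is $x$, with the components outside the estimate of $\mathcal B$ set to zero.

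In particular, the estimates of $\mathcal B$ and $\mathcal N$ are
$$\hat{\mathcal B}:=\{i\mid x_i>\tau(\mu)\},\qquad\hat{\mathcal N}:=\{i\mid F_i(x)>\tau(\mu)\}.\tag{12}$$

**Proposition 5.2** *Fix a sufficiently large cap. For all sufficiently small $\mu$ and all $x\in\mathcal Z_\mu$, the set-up returns the correct partition and the same discrete data as the exact construction. Its frame is $(g^*+v)h$, where $v\in T$, $\|v\|=O(\mu^\alpha)$, $h\in\mathcal U$ and $|h|\le\tau(\mu)$.*

**Proof.** The inputs differ from the exact ones by $O(\mu^\alpha)$. We argue by induction along the exact computation. As long as both computations take the same branches, each computed number is a rational function of the inputs that is defined at the exact inputs. Its error is thus $O(\mu^\alpha)$. Since $\mu^\alpha/\tau(\mu)\to0$ and $\tau(\mu)\to0$, the next test has the same outcome for small $\mu$.

The returned frame is therefore within $O(\mu^\alpha)$ of $g^*$ and has the same echelon pattern. By Theorem 2.4(a), it can be written as $(g^*+v)h_e$ with $v\in T$ and $\|v\|+\|e\|=O(\mu^\alpha)$. Finally, $\mu^\alpha$ tends to zero faster than every power of $\tau(\mu)$. $\square$

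By a *driver* we mean a deterministic procedure that uses values of $F$ on $\mathbb R^n_+$ and successively delivers points of $\mathcal Z_\mu$ for $\mu=1/4,1/8,\dots$. A path-following method is the natural choice, but its speed plays no role here. By Proposition 5.1, even scanning the positive rational vectors gives a driver.

**Algorithm.** Make successive attempts, with the caps $1;\,1,2;\,1,2,3;\dots$. An attempt proceeds as follows.

1. Run the driver until it delivers a new pair $(x,\mu)$. Perform the set-up, obtaining $\hat{\mathcal B}$, $\hat{\mathcal N}$ and a frame. Put $t:=\tau:=\tau(\mu)$.
2. Perform a sweep. With $x$ and $x^+$ the old and new centers, check that
$$x^+\ge0,\quad\rho(x^+)\le t,\quad\|x^+-x\|\le\sqrt t,\quad x^+_{\hat{\mathcal B}}\ge\tau\mathbf 1,\quad F_{\hat{\mathcal N}}(x^+)\ge\tau\mathbf 1 .\tag{13}$$
3. Advance the driver by one operation or evaluation. If it delivers a point, check that the estimates (12) at that point equal $\hat{\mathcal B}$ and $\hat{\mathcal N}$. Replace $t$ by $t^{5/4}$ and go to Step 2.

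The attempt is abandoned if the set-up or a check fails, if an operation is undefined, or if a value of $F$ outside $\mathbb R^n_+$ is requested. An *iteration* consists of four passes through Steps 2 and 3, and $x^k$ denotes the center after iteration $k$.

**Theorem 5.3** *Under (A1)–(A3), the algorithm makes only finitely many attempts, and the following statements hold.*

*(i) The last attempt has $\hat{\mathcal B}=\mathcal B$ and $\hat{\mathcal N}=\mathcal N$, and hence also identifies $\mathcal J$.*

*(ii) Each iteration of the last attempt uses $O(n^4)$ values of $F$ and $O(n^6)$ operations, with absolute constants.*

*(iii) There is $\bar x\in\operatorname{ri}\mathcal S$ such that $\|x^k-\bar x\|\le\exp(-2^k)$ for all sufficiently large $k$.*

*In particular, the bound (1) holds.*

**Proof.** Suppose that there are infinitely many attempts. A fixed cap as in Proposition 5.2 is then used with arbitrarily small $\mu$. For such an attempt, Proposition 5.2 and Theorem 4.1 show by induction that $|h|\le t$ before every sweep.

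The old and new centers are then within $O(t)$ and $O(t^{5/4})$, respectively, of the solution $x^*+v$. Since $\rho$ is locally Lipschitz continuous and $x^*$ is maximally complementary, (13) always holds if $\mu$ is small. All later driver points give the correct partition as well. This attempt is never abandoned, a contradiction.

So there is a last attempt, and it runs forever. The driver keeps delivering points, whose estimates are eventually correct. The check in Step 3 therefore gives (i). The cost bounds of Theorem 4.1 hold for any input to a sweep, which gives (ii).

During the last attempt, $t$ takes the values $t_j=\tau^{(5/4)^j}$, where $\tau<1$. By (13), the centers converge with error $O(\sqrt{t_j})$ to a solution $\bar x$ with $\bar x_{\mathcal B}>0$ and $F_{\mathcal N}(\bar x)>0$. Assertion (iii) follows from Proposition 1.1 and $(5/4)^4>2$. $\square$

**Corollary 5.4** *Let $f,c_1,\dots,c_p$ be convex and real analytic on $\mathbb R^n$, and suppose that the problem $\min\{f(\xi)\mid c(\xi)\le0\}$ has a KKT point. The algorithm approximates a KKT point within $\varepsilon$ using a problem-dependent constant plus $O((n+p)^4\log\log(1/\varepsilon))$ evaluations of $\nabla f$, $c$ and $c'$.*

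**Proof.** Write $\xi=\xi^+-\xi^-$ and $L=f+\lambda^Tc$. The map
$$F(\xi^+,\xi^-,\lambda):=(\nabla_\xi L,\,-\nabla_\xi L,\,-c(\xi))$$
satisfies (A1)–(A3), and the solutions of its NCP represent the KKT points. $\square$

## 6 Rates of Convergence without Monotonicity

Monotonicity allowed us to describe the singularity by an affine frame. For a general analytic map, the singularity can follow an unknown curve, and we show that this rules out a bound like (1).

In this section, an algorithm is any deterministic rule that chooses points of $\mathbb R^2$, receives $F$ and $F'$ there, and proposes an approximation $x^k$ after $k$ evaluations. Its computations are unrestricted. The proof is an adversary argument of the kind used in information-based complexity [18].

**Theorem 6.1** *For every such algorithm and every $p>1$, there is a real analytic map $F:\mathbb R^2\to\mathbb R^2$ whose NCP has a unique solution $x^*$ and for which*
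$$\|x^k-x^*\|\ge\exp(-p^k)\qquad\text{for all sufficiently large }k.$$

**Proof.** We treat the approximations as additional queries, so that $x^k$ is query number $2k$. Choose an integer $q$ with $(16q^2)^{2/q}<p$. Define $\kappa_i:=3+3\sum_{j<i}\kappa_j$ for $1\le i\le q$, and choose an odd $m$ with
$$(m-1)/2\ge2q+3+2\sum_i\kappa_i.\tag{14}$$

*The class of problems.* Consider the algebra of bounded holomorphic functions on $\{|\operatorname{Im}z_1|,|\operatorname{Im}z_2|<1/4\}$ that are real on $\mathbb R^2$, with the supremum norm. We use
$$F=(\xi^m+\phi\eta,\ \eta),$$
where $\xi,\eta,\phi$ lie within a small fixed distance of $\tanh(z_1-1)$, $\tanh(z_2-1)$ and $0$, respectively.

Then $\xi$ and $\eta$ have norm at most 2 and Lipschitz constant at most 2 on $\mathbb R^2$. They have exactly one common real zero $c$, which is close to $(1,1)$. On the disc of radius $1/2$ about $(1,1)$, we have $\|(\xi,\eta)(z)\|\ge\|z-c\|/2$. Since $\eta<0$ for $z_2=0$, and $\xi<0$ for $z_1=0$, the point $c$ is the only solution of the NCP.

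For $a\in\mathbb R^2$ put
$$b_a(z):=\frac{\zeta}{1+\zeta},\qquad\zeta:=(z_1-a_1)^2+(z_2-a_2)^2 .$$
This function has norm at most one and vanishes with its gradient at $a$. For real $z$ it is at least $\frac12\min\{\|z-a\|,1\}^2$.

We answer the queries in rounds of length $q$, modifying $F$ without changing earlier answers. At the start of a round, let $W$ be the product of the $b_a$ over all previous queries, and let $c$ be the current solution. We maintain a number $r>0$ with
$$W(c)\ge10r.\tag{15}$$
Initially $\xi,\eta,\phi$ are unperturbed, $W=1$, and $r=r_1$ is sufficiently small in terms of $q$ and $m$. By Cauchy's estimate, $W$ has Lipschitz constant at most 6 on $\mathbb R^2$. Thus $W\ge r$ within distance $r$ of $c$, and all previous queries are at distance at least $5r/3$ from $c$.

*Answering a round.* Call the $i$th query $z^i$ of the round *near* if $\|z^i-c\|\le2^{-i}r$, and *far* otherwise. Before answering a near query, we arrange that
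$$|\eta(z^i)|\ge r^{\kappa_i}.\tag{16}$$

Suppose that (16) does not yet hold. Then $\|z^i-z^j\|\ge r^{\kappa_j}/4$ for every $j<i$. For near $z^j$ this follows from (16) at $z^j$ and the Lipschitz bound. For far $z^j$, the distance is at least $2^{-q}r$. Hence $W_i:=W\prod_{j<i}b_{z^j}$ satisfies
$$W_i(z^i)\ge r^{1+3\sum_{j<i}\kappa_j}=r^{\kappa_i-2}.$$
We obtain (16) by adding to $\eta$ a multiple of $W_i$ with coefficient at most $2r^2$ in modulus. This changes neither the earlier answers nor the earlier values of $\eta$.

*Moving the solution.* At the end of the round, put
$$\tilde W:=W\prod_{z^i\text{ far}}b_{z^i},\qquad\xi_\sigma:=\xi+\sigma\tilde W\quad(0\le\sigma\le r^2).$$
The common zero $c_\sigma$ of $\xi_\sigma$ and $\eta$ is within $(4q+2)r^2$ of $c$. Hence $\tilde W(c_\sigma)\ge r^{2q+2}$. Evaluating $\xi_{\sigma'}$ at $c_\sigma$ gives
$$2\|c_\sigma-c_{\sigma'}\|\ge|\sigma-\sigma'|\,r^{2q+2}.$$
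Among the $q+1$ values $\sigma=jr^2/q$, $0\le j\le q$, there is consequently one for which $c_\sigma$ is at distance at least $r^{2q+5}$ from all $q$ queries. Replace $\xi$ by this $\xi_\sigma$. The new product $W$ is at least $r(r^{4q+10}/2)^q$ at $c_\sigma$. So (15) holds in the next round with $r^{16q^2}$ in place of $r$.

*Preserving the answers.* The replacement adds to $F_1$ the function
$$\psi:=\xi_\sigma^m-\xi^m=\sigma\tilde W\sum_{j=0}^{m-1}\xi_\sigma^j\xi^{m-1-j}.$$
We compensate by changing $\phi$. Each summand has a factor $X^\nu$ with $X\in\{\xi,\xi_\sigma\}$ and $\nu\ge(m-1)/2$. Replace this factor by its remainder, as a polynomial in $X$, modulo
$$\prod_{z^i\text{ near}}(X-X(z^i))^2 .$$
Call the resulting function $\psi_1$.

The remainder has degree less than $2q$. Its coefficient of $X^b$ is a homogeneous polynomial of degree $\nu-b$ in the numbers $X(z^i)$, which have modulus at most $2r$. Therefore $\psi_1$ has norm $O(r^{(m-1)/2-2q})$, with a constant depending only on $q$ and $m$. Moreover, $\psi-\psi_1$ vanishes with its gradient at every near query.

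Put $\chi:=\prod_{z^i\text{ near}}(1-\eta/\eta(z^i))^2$. The quotient $(1-\chi)/\eta$ is a polynomial in $\eta$, and by (16) it has norm $O(r^{-2\sum\kappa_i})$. Replace $\phi$ by
$$\phi-\psi_1(1-\chi)/\eta .$$
By (14), this changes $\phi$ by at most $r^2$.

The total change of $F_1$ is now $(\psi-\psi_1)+\psi_1\chi$. It vanishes with its gradient at the near queries. It also does so at all other queries made so far, because it is a multiple of $\tilde W$. All answers are thus preserved.

*Passing to the limit.* A round changes $\xi,\eta,\phi$ by $O(qr^2)$. These functions therefore remain in the prescribed class and converge. The limit $F$ is consistent with all answers, so the algorithm applied to it makes exactly the queries considered above.

Its solution $x^*$ is within $r/2$ of the point $c$ of each round. Hence query number $j$ is at distance at least $r_1^{(16q^2)^{\lceil j/q\rceil}}$ from $x^*$. Taking $j=2k$ and using the choice of $q$ completes the proof. $\square$

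On the problem of Theorem 6.1, small accuracy $\varepsilon$ requires at least $\log\log(1/\varepsilon)/\log p$ evaluations. The coefficient $1/\log p$ can be arbitrarily large.

## 7 Summary and Conclusions

For solvable analytic monotone complementarity problems, the thresholds that identify the zero variables also identify a flag of subspaces and a system of weights. With this information, R-quadratic convergence to a maximally complementary solution costs $O(n^4)$ function values per iteration, whatever the degeneracy. For general analytic problems, no deterministic method based on values and Jacobians has such a guarantee.

The result is asymptotic and assumes exact arithmetic. The set-up uses high-order differences, and the algorithm cannot certify that its current attempt is the last one. We have not bounded the start-up cost or carried out numerical experiments. Natural next questions are whether that cost can be bounded in terms of a condition measure, how much working precision the sweeps need, and how far the factor $n^4$ can be reduced.
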